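# Contracting to the Fréchet Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fréchet mean layer in a hyperbolic neural network needs a solver for its forward pass and a derivative for its backward pass. Lou et al. (2020) supplied both, and analyzed their hyperparameter-free solver by minimizing upper bounds on the objective. In this paper, we give a simpler proof of their convergence theorem: one termwise comparison of two positive sums shows that the update is a contraction. The proof covers all dimensions, negative curvatures, positive weights and starting points, in both models of hyperbolic space. It uses no convexity, and it also yields uniqueness of the mean and an explicit linear rate. We then obtain closed-form gradients from a short calculation that serves both models.

## 1. Introduction

Aggregation and normalization layers depend on averaging. On a Riemannian manifold the natural average is the Fréchet mean, the minimizer of a weighted sum of squared distances. It has no closed form in general. Lou et al. (2020) showed how to differentiate it implicitly, and gave an iteration that computes it in hyperbolic space without a step size.

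We take as their main theorem the convergence of this iteration: their Theorem 5.1, together with its hyperboloid version, Theorem E.1. Their proof bounds the objective using the concavity of $\operatorname{arccosh}^2$, minimizes the bound separately in each model, and infers convergence from strict descent. Written in full, the last inference also needs a subsequence argument, continuity of the update, and uniqueness of the critical point, which is usually obtained from geodesic convexity. Our proof needs none of these ingredients. Our contributions are the following:

- We prove the convergence theorem by a direct contraction estimate. In curvature $-1$, the contraction factor is $\coth D-1/D$, where $D$ is the diameter of the data.
- We show that the Poincaré and hyperboloid algorithms are the same map in different coordinates, so that one proof suffices.
- We derive the hyperbolic gradients in a few lines, replacing the computations of their Appendix F.

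For completeness we also prove their general differentiation formulas, including the differentiability that they assume. That argument is the usual implicit differentiation, and we do not claim to simplify it. Our Theorems 4.1, 4.2, 5.1 and 5.2 are numbered as theirs are. The proof of Theorem 5.1 does not use Section 4 or the appendix.

## 2. Related Work

**Fréchet Mean.** The classical theory rests on convexity of the squared distance (Karcher, 1977). Afsari et al. (2013) analyze gradient descent for the mean. Zhang (2017) gives a majorization-minimization solver for positive definite matrices, and Lou et al. (2020) use the same principle in hyperbolic space. We know of no earlier contraction proof for their iteration. Each step of it is a weighted Lorentzian centroid (Law et al., 2019). The weights $r/\sinh r$ and the Hessian of the hyperbolic squared distance are known; see, for example, Pennec (2018).

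**Contractions on Cones.** Proving convergence by comparing positive sums goes back to Birkhoff (1957); see Lemmens and Nussbaum (2012). The work closest to ours in method is that of Sra and Hosseini (2015), who treat reweighted sums of positive definite matrices as contractive maps in Thompson's metric. Pálfia (2016) uses contraction on bounded sets to solve generalized Karcher equations. Our estimate applies this idea to the Lorentz cone, whose Hilbert projective metric is classically a multiple of hyperbolic distance. We use no theorem from this literature.

**Differentiating through the argmin.** Lou et al. (2020) adapt the Euclidean formulas of Gould et al. (2016). On a manifold, the squared distance can fail to be smooth at the cut locus. Lytchak and Huckemann (2025) prove that the cut locus of a Fréchet mean carries no mass. Appendix A contains a direct argument for finitely many points.

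## 3. Background

In this section, we fix notation and recall the standard facts that we use.

### 3.1. Hyperbolic Geometry Background

**Hyperboloid model:** On $\mathbb R^{n+1}$, let $[x,y]=x^\top Ey$ with $E=\operatorname{diag}(1,-1,\dots,-1)$. Hyperbolic space of curvature $-1$ is
$$\mathbb H=\{x:[x,x]=1,\ x_0>0\},\qquad \cosh d(x,y)=[x,y].$$
Its closed balls are compact. The tangent space at $y$ is $\{v:[y,v]=0\}$, with metric $-[\cdot,\cdot]$. Any ordered pair of points at distance $s$ can be moved to $(\cosh s,\sinh s,0,\dots,0)$ and $(1,0,\dots,0)$ by a linear map preserving $[\cdot,\cdot]$ and $\mathbb H$.

**Positive combinations:** Let $u=\sum_l a_lx^{(l)}$ with $a_l>0$ and $x^{(l)}\in\mathbb H$. Since $[x^{(j)},x^{(l)}]\ge1$,
$$|u|:=\sqrt{[u,u]}\ \ge\ \sum_l a_l,\qquad\text{and}\qquad u/|u|\in\mathbb H. \tag{1}$$

**Poincaré ball model:** The open unit ball $\mathbb D\subset\mathbb R^n$ is identified isometrically with $\mathbb H$ by
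$$\sigma(x)=\frac{(1+\|x\|^2,\ 2x)}{1-\|x\|^2},\qquad \sigma^{-1}(z_0,\vec z\,)=\frac{\vec z}{1+z_0}. \tag{2}$$
Its distance satisfies $\cosh d(x,y)=1+\dfrac{2\|x-y\|^2}{(1-\|x\|^2)(1-\|y\|^2)}$.

**General curvature:** For $K<0$, put $\kappa=\sqrt{|K|}$. The models of curvature $K$ are $\mathbb H^n_K=\kappa^{-1}\mathbb H$ and $\mathbb D^n_K=\kappa^{-1}\mathbb D$. The map $x\mapsto\kappa x$ onto $\mathbb H$ or $\mathbb D$ multiplies distances by $\kappa$.

### 3.2. Background on the Fréchet Mean

**Objective:** Given points $\{x\}=(x^{(1)},\dots,x^{(t)})$ of a Riemannian manifold $\mathcal M$ and weights $w_l>0$, a Fréchet mean $\mu_{fr}(\{x\})$ is a minimizer over $y$ of
$$f(\{x\},y)=\sum_{l=1}^t w_l\,d(x^{(l)},y)^2 .$$
We write $f(y)$ when the data are fixed. In local coordinates, $\widetilde\nabla$ denotes the Jacobian, $f_{YY}=\nabla^2_{yy}f$, and $f_{X^{(i)}Y}=\widetilde\nabla_{x^{(i)}}\nabla_yf$.

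**Weight function:** Let $\phi(r)=r/\sinh r$. Here and below, functions of $r$ are extended to $r=0$ by continuity. On $\mathbb H$ we have $d(x,y)^2=h([x,y])$, where
$$h=\operatorname{arccosh}^2,\qquad h'(\cosh r)=2\phi(r). \tag{3}$$
The function $h$ is smooth even at $1$, since it inverts the power series $\cosh\sqrt s=1+s/2+\cdots$. We also set
$$L(r)=-(\log\phi)'(r)=\coth r-\frac1r .$$
Since $L'(r)=r^{-2}-\sinh^{-2}r>0$, this function increases strictly from $L(0)=0$ to its limit $1$. Hence
$$\phi(r)\le e^{L(D)\,|r-r'|}\,\phi(r')\qquad\text{for all } r,r'\in[0,D]. \tag{4}$$

## 4. Differentiating the Fréchet Mean on General Riemannian Manifolds

The general formula needs some nondegeneracy. For two antipodal points of equal weight on $S^2$, the means fill the equator and $f_{YY}$ is singular. We assume only what is necessary for the mean to be differentiable and for the right side of the formula to be defined.

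**Theorem 4.1.** *Let $\mu_{fr}$ be a choice of Fréchet mean for data near $\{x\}$, continuous at $\{x\}$, and put $\bar x=\mu_{fr}(\{x\})$. Suppose $f$ is twice differentiable at $(\{x\},\bar x)$ and $f_{YY}$ is invertible there. Then $\mu_{fr}$ is differentiable at $\{x\}$, and in local coordinates*
$$\widetilde\nabla_{x^{(i)}}\mu_{fr}(\{x\})=-f_{YY}(\{x\},\bar x)^{-1}f_{X^{(i)}Y}(\{x\},\bar x). \tag{5}$$

*Proof.* Let a small change $\delta x$ of the data change the mean by $\delta y$. By continuity, $\delta y\to0$ as $\delta x\to0$. Since $\nabla_yf$ vanishes at both minimizers,
$$0=f_{YY}\,\delta y+\sum_i f_{X^{(i)}Y}\,\delta x^{(i)}+o(\|\delta x\|+\|\delta y\|).$$
Inverting $f_{YY}$ gives first $\delta y=O(\|\delta x\|)$ and then (5). ∎

On a complete connected manifold, (5) in fact holds whenever its left side exists. We prove this in Appendix A.

**Theorem 4.2.** *Suppose in addition that $\mathcal M$ is isometrically embedded in $\mathbb R^m$. Then (5) remains true with $f_{YY}$ and $f_{X^{(i)}Y}$ replaced by the derivatives in $y$ and $x^{(i)}$ of $\operatorname{proj}_{T_{\bar x}\mathcal M}\operatorname{grad}_yf$, where $\operatorname{grad}$ is the Riemannian gradient.*

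*Proof.* In coordinates, this field is $A(y)\nabla_yf$ with $A$ smooth and $A(\bar x)$ invertible. As $\nabla_yf=0$ at the mean, the two derivatives are $A(\bar x)f_{YY}$ and $A(\bar x)f_{X^{(i)}Y}$. The factor $A(\bar x)$ cancels in (5). ∎

## 5. Hyperbolic Fréchet Mean

We now prove the main theorem and then use it to differentiate the hyperbolic mean.

### 5.1. Forward Computation of the Hyperbolic Fréchet Mean

#### 5.1.1. The Algorithms

Lou et al. (2020) start both of the following iterations at $y_0=x^{(1)}$ by default.

> **Algorithm 1 (Poincaré ball).** Let $g(s)=2\operatorname{arccosh}(1+2s)/\sqrt{s^2+s}$, with $g(0)=4$. Given $y_k\in\mathbb D^n_K$, set
> $$\alpha_l=\frac{w_l}{1-|K|\|x^{(l)}\|^2}\ g\!\left(\frac{|K|\,\|x^{(l)}-y_k\|^2}{(1-|K|\|x^{(l)}\|^2)(1-|K|\|y_k\|^2)}\right),$$
> $$a=\sum_l\alpha_l,\qquad b=\sum_l\alpha_lx^{(l)},\qquad c=\sum_l\alpha_l\|x^{(l)}\|^2,$$
> $$y_{k+1}=\frac{2b}{a+|K|c+\sqrt{(a+|K|c)^2-4|K|\|b\|^2}} .$$

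> **Algorithm 2 (hyperboloid).** Given $y_k\in\mathbb H^n_K$, set
> $$u=\sum_l w_l\,\phi\big(\kappa\,d(x^{(l)},y_k)\big)\,x^{(l)},\qquad y_{k+1}=\frac{u}{\kappa|u|}.$$

We have rationalized the last line of Algorithm 1, so that it is also defined when $b=0$. In Algorithm 2 we have dropped a factor $2$ that cancels.

#### 5.1.2. Convergence via Contraction

**Theorem 5.1.** *Let $x^{(1)},\dots,x^{(t)}$ lie in $\mathbb D^n_K$ or $\mathbb H^n_K$, with weights $w_l>0$. Put $D=\max_{j,l}d(x^{(j)},x^{(l)})$ and $q=L(\kappa D)<1$. Then $f$ has exactly one critical point, which is the Fréchet mean $\mu_{fr}$. From any starting point, the iterates of the corresponding algorithm converge to $\mu_{fr}$, with*
$$d(y_{k+1},\mu_{fr})\le q\,d(y_k,\mu_{fr})\qquad(k\ge1).$$
*If $y_0$ is a data point, then $d(y_k,\mu_{fr})\le q^kD$ for all $k\ge 1$.*

*Proof.* Multiplying all points by $\kappa$ turns each algorithm into its $K=-1$ version, so assume $K=-1$. Algorithm 2 then iterates the map
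$$F(y)=\frac{u(y)}{|u(y)|},\qquad u(y)=\sum_l a_l(y)\,x^{(l)},\qquad a_l(y)=w_l\,\phi\big(d(x^{(l)},y)\big).$$
Let $C=\{y\in\mathbb H: d(x^{(j)},y)\le D\text{ for all }j\}$. This set contains the data.

(1) **$F$ maps $\mathbb H$ into $C$.** By inequality (1), for every $j$,
$$\cosh d\big(x^{(j)},F(y)\big)=\frac{\sum_l a_l(y)\,[x^{(j)},x^{(l)}]}{|u(y)|}\le\cosh D .$$

(2) **$F$ contracts $C$.** Take $y,z\in C$, labelled so that $|u(y)|\ge|u(z)|$, and let $s=d(F(y),F(z))$. Choose Lorentz coordinates in which
$$F(y)=(\cosh s,\sinh s,0,\dots,0),\qquad F(z)=(1,0,\dots,0).$$
The linear form $\xi(x)=x_0+x_1$ is positive on $\mathbb H$, and it takes the values $e^s$ and $1$ at these two points. By inequality (4) and the triangle inequality, $a_l(y)\le e^{q\,d(y,z)}a_l(z)$ for every $l$. Therefore
$$e^{s}\ \le\ \frac{|u(y)|\,e^s}{|u(z)|}\ =\ \frac{\sum_l a_l(y)\,\xi(x^{(l)})}{\sum_l a_l(z)\,\xi(x^{(l)})}\ \le\ e^{q\,d(y,z)}. \tag{6}$$
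That is, $d(F(y),F(z))\le q\,d(y,z)$.

(3) **The mean is the fixed point.** The function $f$ is continuous with bounded sublevel sets, so it has a minimizer $\mu_{fr}$. By equation (3), its differential at $y$ is $v\mapsto2[u(y),v]$. At a critical point this vanishes whenever $[y,v]=0$, so $u(y)$ is a multiple of $y$. The multiple is positive because both zeroth coordinates are, and hence $F(y)=y$.

By steps (1) and (2), $F$ has at most one fixed point, so $\mu_{fr}$ is the only critical point. By step (1), $C$ contains $\mu_{fr}$ and every $y_k$ with $k\ge1$. Step (2) now gives $d(y_{k+1},\mu_{fr})\le q\,d(y_k,\mu_{fr})$. If $y_0$ is a data point, this also holds for $k=0$, and $d(y_0,\mu_{fr})\le D$.

(4) **Algorithm 1 iterates the same map.** If $\cosh r=1+2s$, then $\sinh r=2\sqrt{s^2+s}$, so $g(s)=4\phi(r)$. Thus, with $u$ and $F$ formed from the points $\sigma(x^{(l)})$,
$$(a+c,\ 2b)=\sum_l\alpha_l\,\big(1+\|x^{(l)}\|^2,\ 2x^{(l)}\big)=4\,u(\sigma(y_k)).$$
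Normalizing this vector and applying $\sigma^{-1}$ gives
$$\sigma^{-1}\big(F(\sigma(y_k))\big)=\frac{2b}{a+c+\sqrt{(a+c)^2-4\|b\|^2}}=y_{k+1}.$$
Since $\sigma$ is an isometry, all the conclusions carry over to the ball. ∎

### 5.2. Backward Computation of the Hyperbolic Fréchet Mean

Let $K=-1$; the remark below restores general $K$. To treat both models together, let $\sigma$ denote either the map (2) or the parametrization $x\mapsto(\sqrt{1+\|x\|^2},x)$ of $\mathbb H$. Its Jacobian is, respectively,
$$J_x=\begin{pmatrix}\lambda^2x^\top\\ \lambda I+\lambda^2xx^\top\end{pmatrix}\ \text{ with }\lambda=\frac{2}{1-\|x\|^2},\qquad\text{or}\qquad J_x=\begin{pmatrix}x^\top/\sqrt{1+\|x\|^2}\\ I\end{pmatrix}.$$
Write the data and their mean $\bar x$ in these coordinates. The metric at $\bar x$ is $\rho=-J_{\bar x}^\top EJ_{\bar x}$. Put
$$r_l=d(x^{(l)},\bar x),\qquad \beta_l=\frac{r_l\coth r_l-1}{\sinh^2r_l}>0,\qquad p_l=J_{\bar x}^\top E\,\sigma(x^{(l)}),\qquad \tilde p_l=J_{x^{(l)}}^\top E\,\sigma(\bar x).$$

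**Theorem 5.2.** *The hyperbolic Fréchet mean is a smooth function of the points and the positive weights. Formula (5) holds for all data, with*
$$f_{YY}=2\sum_l w_l\big(r_l\coth r_l\ \rho-\beta_l\,p_lp_l^\top\big),\qquad f_{X^{(i)}Y}=2w_i\big(\phi(r_i)\,J_{\bar x}^\top EJ_{x^{(i)}}-\beta_i\,p_i\tilde p_i^\top\big).$$
*Moreover, $\partial\mu_{fr}/\partial w_i=-2\phi(r_i)f_{YY}^{-1}p_i$.*

*Proof.* (1) **Second derivatives.** By equation (3), $h''(\cosh r_l)=-2\beta_l$ and
$$\nabla_yf=\sum_l w_l\,h'\big([\sigma(x^{(l)}),\sigma(y)]\big)\,J_y^\top E\,\sigma(x^{(l)}).$$
Differentiating in $x^{(i)}$ gives the stated $f_{X^{(i)}Y}$, and differentiating in $w_i$ gives $2\phi(r_i)p_i$. Differentiating in $y$ gives $-2\sum_l w_l\beta_lp_lp_l^\top$ plus the matrix with entries $2[u,\partial_j\partial_k\sigma(\bar x)]$, where $u=\sum_lw_l\phi(r_l)\sigma(x^{(l)})$.

Since the mean is a fixed point of $F$, we have $u=m\,\sigma(\bar x)$ with $m=[u,\sigma(\bar x)]=\sum_lw_lr_l\coth r_l$. Differentiating $[\sigma,\sigma]=1$ twice gives $[\sigma,\partial_j\partial_k\sigma]=\rho_{jk}$ at $\bar x$. So the remaining matrix is $2m\rho$, as claimed.

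(2) **Smoothness.** The vector $p_l$ is the coordinate gradient of $\cosh d(x^{(l)},\cdot)$ at $\bar x$. Distance is $1$-Lipschitz, so $(p_l^\top v)^2\le\sinh^2r_l\cdot v^\top\rho v$ for every $v$. It follows that $f_{YY}\succeq2(\sum_lw_l)\rho\succ0$.

The implicit function theorem now gives a smooth solution of $\nabla_yf=0$ for nearby data and weights, with the stated derivatives. By Theorem 5.1 the only critical point is the mean, so this solution is $\mu_{fr}$. ∎

**Remark.** Let $\mu_K$ denote the mean in curvature $K$, in the correspondingly scaled coordinates. Then $\mu_K(\{x\})=\kappa^{-1}\mu_{-1}(\{\kappa x\})$. Its Jacobians in the points are therefore those of Theorem 5.2 evaluated at $\{\kappa x\}$, and its derivatives in the weights acquire a factor $\kappa^{-1}$. The chain rule also gives
$$\frac{\partial\mu_K}{\partial K}=\frac1{2K}\Big(\sum_l(\widetilde\nabla_{x^{(l)}}\mu_K)\,x^{(l)}-\mu_K\Big).$$

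## 6. Case Study: Two Points

To see how accurate the rate is, let $K=-1$ and $\gamma(\tau)=(\cosh\tau,\sinh\tau,0,\dots,0)$. Take the data $\gamma(R)$ and $\gamma(-R)$ with equal weights, so that $D=2R$ and the mean is $\gamma(0)$. For $|\tau|<R$ we have $F(\gamma(\tau))=\gamma(\tau')$, where
$$\tanh\tau'=\tanh R\cdot\frac{\phi(R-\tau)-\phi(R+\tau)}{\phi(R-\tau)+\phi(R+\tau)} .$$
At the mean, $d\tau'/d\tau=L(R)\tanh R=1-(\tanh R)/R>1-2/D$. Theorem 5.1 gives $q=1-1/D+O(e^{-2D})$ as $D\to\infty$. Thus the gap $1-q$ is asymptotically within a factor of two of the best possible.

## 7. Conclusion and Future Work

We have shown that the solver of Lou et al. (2020) converges because of one inequality, (6): a Lorentzian centroid moves no farther than the largest change in the logarithms of its weights. The same inequality gives uniqueness of the mean and a linear rate that is independent of the dimension, the number of points and the weights. Future work could determine the best contraction factor for each $D$, or look for similar updates on other symmetric cones.

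## A. The Hypotheses of Theorem 4.1 on Complete Manifolds

In this section, $\mathcal M$ is complete and connected. We use the following textbook fact about the cut locus (Sakai, 1996, Section III.4). Suppose that $y=x$, or that $y$ is an interior point of a minimizing geodesic starting at $x$. Then $d^2$ is smooth near $(x,y)$, the identity $\operatorname{grad}_yd^2=-2\log_yx$ holds there, and $\log_y$ is a local diffeomorphism near $x$.

The first assertion below is the finite case of the theorem of Lytchak and Huckemann (2025). The use of a smooth upper barrier goes back to Calabi (1958).

**Proposition A.1.** *If $\bar x$ is a Fréchet mean of $\{x\}$, then $f$ is smooth near $(\{x\},\bar x)$. If a choice of mean with value $\bar x$ at $\{x\}$ is differentiable there in $x^{(i)}$, then $f_{YY}$ is invertible and (5) holds.*

*Proof.* (1) **Smoothness.** We show that the fact applies to each pair $(x^{(i)},\bar x)$. We may assume $r=d(x^{(i)},\bar x)>0$. For $l\ne i$, let $z_l$ be the midpoint of a minimizing geodesic from $\bar x$ to $x^{(l)}$, and put
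$$U(y)=2\sum_{l\ne i}w_l\big(d(x^{(l)},z_l)^2+d(z_l,y)^2\big).$$
By the fact, $U$ is smooth near $\bar x$. By the triangle inequality, $U(y)\ge\sum_{l\ne i}w_l\,d(x^{(l)},y)^2$, with equality at $\bar x$. Hence $\bar x$ minimizes $U+w_i\,d(x^{(i)},\cdot)^2$.

Moving from $\bar x$ towards $x^{(i)}$ lowers the second term at rate $2w_ir$, so $dU(\bar x)\ne0$. The set $\{U<U(\bar x)\}$ therefore has smooth boundary near $\bar x$, and it contains an open ball $B(z,\varepsilon)$ with $d(z,\bar x)=\varepsilon>0$. By minimality, every point of this ball is at distance more than $r$ from $x^{(i)}$. Thus $d(x^{(i)},z)\ge r+\varepsilon$, and so $\bar x$ is an interior point of a minimizing geodesic from $x^{(i)}$ to $z$.

(2) **Invertibility.** Differentiating $\nabla_yf=0$ along the chosen means gives $f_{YY}\widetilde\nabla_{x^{(i)}}\mu_{fr}=-f_{X^{(i)}Y}$. The right side is $2w_i$ times the metric matrix at $\bar x$ times the Jacobian of $\log_{\bar x}$ at $x^{(i)}$, which is invertible. Hence $f_{YY}$ is invertible, and (5) follows. ∎
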